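# The Convergence Order of DPM-Solver at Zero Noise for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion probabilistic models are often sampled by integrating an ODE from noise to data. Lu et al. proved that DPM-Solver-$k$ has global error $O(h^k)$ for a Lipschitz, sufficiently smooth noise predictor on a finite range of log-SNR. We study the error of individual samples all the way to zero noise, with no regularity assumption on the data. For every data distribution, the solver has *backward* order $k$, up to logarithms: its output is the exact solution from a slightly perturbed seed, with constants independent of the data. It has *forward* order $k$, up to a subpolynomial factor, for every rectifiable distribution. This class includes arbitrary densities on arbitrary countable unions of Lipschitz manifolds. For every distribution on $\mathbb R^D$, the forward order is at least $2k/(1+\sqrt D)$. Finally, we construct planar distributions on which DPM-Solver-1, 2 and 3 have strictly less than their nominal order. Full forward order therefore holds for all data if and only if $D=1$.

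## 1 Introduction

Diffusion probabilistic models (DPMs) generate data by gradually removing Gaussian noise, which can be done deterministically by solving the diffusion ODE [1]. Each evaluation of the vector field calls a large network, so solvers of high order are valuable. A standard choice is the DPM-Solver of Lu et al. [2], whose Theorem 3.2 states that DPM-Solver-$k$ has order $k$ for $k=1,2,3$.

Existing guarantees for such solvers are of two kinds. *Pathwise* guarantees [2–5] compare the output with the exact solution from the same seed. They rely on regularity assumptions or on special data, and the general constants degenerate as the terminal noise level tends to zero. *Distributional* guarantees [6–10] need much weaker assumptions on the data, but do not say whether a given seed reaches the right sample.

This work gives pathwise guarantees at zero noise without regularity assumptions. They rest on one structural fact: measured in units of the current noise level, two trajectories never approach each other. This lets us move all local errors back to the seed. It also gives a law of large numbers along trajectories, which limits how fast an error in the seed can grow. The resulting orders are as follows.

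| Data distribution on $\mathbb R^D$ | Error | Order | Theorem |
|---|---|---|---|
| arbitrary | backward | at least $k$ | 3.1 |
| rectifiable | forward | at least $k$ | 3.3(a) |
| local dimension at most $d$ | forward | at least $k/\sqrt d$ | 3.3(b) |
| arbitrary | forward | at least $2k/(1+\sqrt D)$ | 3.3(c) |
| an example for each $D\ge2$ | forward | strictly less than $k$ | 3.4 |

The positive results hold for explicit one-step solvers of every order $k$.

## 2 Diffusion Probabilistic Models

We fix notation for the diffusion ODE and its solvers.

### 2.1 Forward Process and Diffusion ODEs

Let $q$ be any probability measure on $\mathbb R^D$, and let $X\sim q$ and $Z\sim\mathcal N(0,I)$ be independent. A DPM observes $\alpha_tX+\sigma_tZ$. We divide by $\alpha_t$ and take the initial noise level as the unit of length. The ODE and DPM-Solver both commute with this change of variables. The observation becomes
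$$X+\sigma Z,\qquad \sigma=e^{-\lambda},\qquad \lambda\in[0,\infty),$$
with density $p_\lambda$. Zero noise is $\lambda=\infty$.

Write $\langle\cdot\rangle$ for expectation given $X+\sigma Z=x$. The exact noise predictor and the posterior covariance are
$$\epsilon(x,\lambda)=\langle Z\rangle=-\sigma\nabla\log p_\lambda(x),\qquad A(x,\lambda)=\langle ZZ^\top\rangle-\epsilon\epsilon^\top=I-\sigma\nabla\epsilon .$$
The diffusion ODE is
$$\frac{dx}{d\lambda}=-\sigma\,\epsilon(x,\lambda),\tag{2.1}$$
and its vector field has Jacobian $A-I$.

Put $\kappa_\lambda(x)=\mathbb E\,e^{-|x-X|^2/2\sigma^2}\le1$. Since $1/\kappa_\lambda=\langle e^{|Z|^2/2}\rangle$, Jensen's inequality gives $|\epsilon|^2\le-2\log\kappa_\lambda$, so $\epsilon$ grows at most linearly in $x$. The flow $\Phi_{\mu,\lambda}$ from time $\mu$ to time $\lambda$ is therefore a diffeomorphism, and it carries $p_\mu$ to $p_\lambda$.

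We draw the seed $x(0)$ from $p_0$. Since $\mathbb E|\epsilon|\le\sqrt D$, the limit $x(\infty)$ exists almost surely, has law $q$, and satisfies
$$\mathbb E|x(\lambda)-x(\infty)|\le\sqrt D\,e^{-\lambda}.\tag{2.2}$$

### 2.2 DPM-Solver and Related Methods

The solver may use a model $\epsilon_\theta$ that is $C^1$ in $x$ and satisfies
$$|\epsilon_\theta-\epsilon|+\sigma\|\nabla(\epsilon_\theta-\epsilon)\|\le\zeta\le1 .$$
The exact predictor has $\zeta=0$. Errors are always measured against (2.1).

Consider a step of size $h$ from $(x,\lambda)$. Put $\epsilon_0=\epsilon_\theta(x,\lambda)$, $U_r=x-\sigma(1-e^{-rh})\epsilon_0$ and $\varphi(h)=(e^h-1)/h-1$. The updates of [2] are
$$
\begin{aligned}
k=1:\quad&\Psi_h(x)=U_1,\\
k=2:\quad&\Psi_h(x)=x-\sigma(1-e^{-h})\,\epsilon_\theta(U_{1/2},\lambda+h/2),\\
k=3:\quad&u=U_{2/3}-2\sigma e^{-2h/3}\varphi(2h/3)\,[\epsilon_\theta(U_{1/3},\lambda+h/3)-\epsilon_0],\\
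&\Psi_h(x)=U_1-\tfrac32\sigma e^{-h}\varphi(h)\,[\epsilon_\theta(u,\lambda+2h/3)-\epsilon_0].
\end{aligned}
$$

More generally, a *solver of classical order $k$* has the form
$$u_j=x+\sigma\sum_{l<j}a_{jl}(h)\,\epsilon_\theta(u_l,\lambda+c_lh)\quad(1\le j\le m+1),\qquad\Psi_h(x)=u_{m+1}.$$
Here $c_l\in[0,1]$, each $a_{jl}$ is analytic at $0$ with $a_{jl}(0)=0$, and for every smooth model the one-step error relative to that model's flow is $O(h^{k+1})$. DPM-Solver-$k$ qualifies [2, Appendix B]. So do explicit Runge–Kutta methods of any order $k$ with nodes in $[0,1]$.

Given a grid $0=\lambda_0<\dots<\lambda_M=L$, write $\sigma_i=e^{-\lambda_i}$, $h_i=\lambda_i-\lambda_{i-1}$ and $h_{\max}=\max_ih_i$. The iterates are $\tilde x_0=x(0)$ and $\tilde x_i=\Psi_{h_i}(\tilde x_{i-1})$.

## 3 Convergence Orders for Arbitrary Data

Grönwall's inequality with a global Lipschitz constant is of no use here. Even for two-point data, $\sup_x\|A\|$ grows like $\sigma^{-2}$. We instead treat the accuracy of the solver and the conditioning of the ODE separately.

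### 3.1 Backward Order

The first observation is that $A\succeq0$. Hence $e^\lambda|x(\lambda)-y(\lambda)|$ is nondecreasing for any two solutions, which gives
$$|\Phi_{\lambda,0}(x)-\Phi_{\lambda,0}(y)|\le|x-y|/\sigma.\tag{3.1}$$
At a typical point the local error is of order $\sigma h^{k+1}$. By (3.1), it amounts to a change of order $h^{k+1}$ in the seed, however small $\sigma$ is. Appendix A shows that the numerical iterates remain typical and proves the following.

**Theorem 3.1 (Backward order $k$ for all data).** For each solver of classical order $k$ there are constants $c,C>0$, depending only on the solver, with the following property. Take any $D$, any $q$, any grid and any $\delta\in(0,1)$, and put
$$\ell=D+\log(2M/\delta),\qquad\Delta=L\big(\ell^{k+1/2}h_{\max}^k+\zeta\big).$$
If $D\sqrt\ell\,\Delta\le c$, then with probability at least $1-\delta$, for every $i\le M$ there is a seed $z_i$ such that
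$$\tilde x_i=\Phi_{0,\lambda_i}(z_i),\qquad|z_i-x(0)|\le C\Delta,\qquad|\tilde x_M-\tilde x_i|\le C\sqrt\ell\,\sigma_i .$$

For example, take the exact predictor, $\delta=1/M$, and the uniform-$\lambda$ schedule of [2] with $L=(\log M)^2$. In fixed dimension the backward error is $M^{-k}\operatorname{polylog}M$, uniformly over all data, while the terminal noise level is smaller than every power of $1/M$.

### 3.2 Forward Order

A small perturbation of the seed, measured in units of $\sigma$, grows by a factor of at most $e^{\Gamma(\lambda)}$, where
$$\Gamma(\lambda)=\int_0^\lambda\|A(x(\mu),\mu)\|\,d\mu .$$
The second observation is that $\operatorname{tr}A^2$ and $\operatorname{tr}A$ have the same time average along a typical trajectory. The version of this statement in expectation is known [11]. That version does not suffice, because $\Gamma$ sits in an exponent and Markov's inequality would make the order depend on the confidence level.

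**Proposition 3.2 (Law of large numbers along the ODE).** For every $q$ and every $L\ge1$,
$$\mathbb E\Big(\int_0^L\operatorname{tr}(A^2-A)(x(\lambda),\lambda)\,d\lambda\Big)^2\le C_DL^{3/2},$$
where $C_D$ depends only on $D$.

Call $q$ *rectifiable* if $q=\sum_{j=0}^Dq^{(j)}$, where $q^{(j)}$ is absolutely continuous with respect to Hausdorff measure $\mathcal H^j$ on a countable union of Lipschitz images of $\mathbb R^j$. No bounds on densities, curvature, reach or moments are required, and the pieces may intersect. Every distribution with a Lebesgue density is rectifiable.

Say that $q$ has *local dimension at most $d$* if $\limsup_{r\to0}\log q(B(x,r))/\log r\le d$ for $q$-almost every $x$.

**Theorem 3.3 (Forward order at zero noise).** Fix $D$ and a solver of classical order $k$. Let $M\to\infty$ with $h_{\max}\le M^{-1+o(1)}$ and $\zeta\le M^{-k}$. Then, for every $\eta>0$,
$$\mathbb P\Big(|\tilde x_M-x(\infty)|>M^\eta\big(M^{-k/\chi}+e^{-L}\big)\Big)\longrightarrow0$$
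in each of the following cases:

- **(a)** $q$ is rectifiable and $\chi=1$.
- **(b)** $q$ has local dimension at most $d$, with $d>0$, and $\chi=\sqrt d$.
- **(c)** $q$ is arbitrary and $\chi=(1+\sqrt D)/2$. In this case the convergence is uniform in $q$.

The proofs are in Appendix B. With $L=(\log M)^2$ the term $e^{-L}$ is negligible. Since $p_0$ is positive everywhere, for fixed $q$ the conclusion also holds for any absolutely continuous seed law, including the Gaussian used in practice.

### 3.3 Order Reduction

For $D=1$, Theorem 3.3(c) gives order $k$ for all data. This fails in every higher dimension.

**Theorem 3.4 (Order reduction).** Let $D\ge2$ and $k\in\{1,2,3\}$. There are a distribution $q$ on $\mathbb R^D$ and constants $\gamma,c>0$ such that DPM-Solver-$k$, with the exact predictor and uniform step $h$, satisfies
$$\mathbb P\big(|\tilde x_M-x(\infty)|\ge c\,h^{k/(1+\gamma)}\big)\ge c$$
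for all sufficiently small $h$ and all $M$ with $e^{-Mh}\le h^k$.

The distribution is a planar Gaussian with ripples at infinitely many scales. Each ripple is oriented at $60^\circ$ to the error accumulated so far, and on average increases the logarithm of its length. The proof is in Appendix C.

## 4 Comparison with Existing Convergence Results

We relate the theorems to earlier guarantees and identify the ideas that we borrow.

### 4.1 Pathwise Guarantees

Theorem 3.2 of [2] and its higher-order analogue for UniPC [3] assume Lipschitz and derivative bounds on a finite $\lambda$-interval. Jiao et al. [4] show that orders one and two are sharp for DDIM and DPM-Solver-2 in the regular setting.

The closest work is that of Zhang [5], who studies accuracy uniformly in the terminal noise level. That paper proves uniform orders for rank-deficient Gaussian data and analyzes the terminal step on smooth closed manifolds. Its conclusion for DPM-Solver-3 is conditional on a uniform error bound for the solver. Theorem 3.3(a) needs no such hypothesis and covers all rectifiable data, at the price of a factor $M^\eta$ and a bound in probability. Theorem 3.4 shows that some condition on the data is necessary for full pathwise order.

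Wan et al. [12] study the convergence of exact trajectories at zero noise. Lipschitz bounds for the flow and its inverse are known under structural assumptions on the data [13, 14].

### 4.2 Distributional Guarantees

High-order samplers converge in total variation at a positive noise level under weak assumptions on the data [7–9]. Chen et al. [10] achieve $\widetilde O(\sqrt D)$ queries with a stochastic sampler. These theorems concern the law of the output, and we do not improve their dependence on $D$. Obzherin and Khrulkov [15] use "backward error" in the sense of a modified vector field. In Theorem 3.1 the ODE is unchanged and only the seed moves.

### 4.3 Techniques

Lemma A.1 is essentially the analyticity estimate of Gao and Jiao [16], who derive local error bounds from it. We reprove it in the form we need. Tracking density ratios through a deterministic sampler follows [6, 8]. Bounding the integrated covariance norm by Cauchy–Schwarz appears, in expectation, in [10].

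The use of (3.1) is in the spirit of classical shadowing for expanding maps. The counterexample is inspired by Riesz products and by stretching in random flows [17]. To our knowledge, Proposition 3.2 and the three theorems are new.

## 5 Conclusions

DPM-Solver-$k$ solves the diffusion ODE to order $k$ for every data distribution, when the error is measured in the seed. Whether the sample inherits this order depends on the fine-scale geometry of the data. It does for all rectifiable data and for all one-dimensional data. In general a positive fraction of the order survives, and some of it can be lost already in the plane.

**Limitations.** For $D\ge2$ we do not determine the worst-case forward order. We show only that it lies in $[2k/(1+\sqrt D),\,k)$. The forward results are asymptotic and do not explain performance at ten evaluations. Our condition on the model is stronger than the $L^2$ accuracy that training targets.

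## Appendix A. Proof of Theorem 3.1

Constants in this appendix depend only on the solver. Call $(x,\lambda)$ *good* if $\langle e^{|Z|^2/4}\rangle\le e^\ell$. Since $\mathbb Ee^{|Z|^2/4}=2^{D/2}$, Markov's inequality gives
$$p_\lambda\{x:(x,\lambda)\text{ is not good}\}\le2^{D/2}e^{-\ell}\le\delta/(2M).\tag{A.1}$$

### A.1 Local Estimates

**Lemma A.1** (cf. [16]). There are absolute constants $c_0,C$ such that, if $(x,\lambda)$ is good, then $\epsilon(x+\sigma\xi,\lambda+\tau)$ extends holomorphically to $|\xi|<c_0/\sqrt\ell$, $|\tau|<c_0/\ell$, with norm at most $C\sqrt\ell$.

*Proof.* With posterior expectations taken at $(x,\lambda)$, Bayes' formula gives
$$\epsilon(x+\sigma\xi,\lambda+\tau)=e^\tau\Big(\xi+\frac{\langle ZW\rangle}{\langle W\rangle}\Big),\qquad W=\exp\Big(-\tfrac12(e^{2\tau}-1)|Z|^2-e^{2\tau}\xi\cdot Z\Big).$$
For small $c_0$, the exponent has modulus at most $b(1+|Z|^2/\ell)$, where $b=3c_0$. Goodness and Jensen's inequality give
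$$\langle|W-1|\rangle\le e^{5b}-1\le\tfrac12,\qquad\langle|W|^2\rangle\le e^{10b},\qquad\langle|Z|^2\rangle\le4\ell .$$
Thus $|\langle W\rangle|\ge1/2$, and Cauchy–Schwarz bounds the numerator. ∎

Let $S=\Phi_{\lambda+h,\lambda}\circ\Psi_h$, a numerical step followed by the exact step back. Put $\rho(h)=(\ell h)^{k+1}+\sqrt\ell\,h\zeta$.

**Lemma A.2.** Let $(x,\lambda)$ be good and $\ell h\le c$. Then $|\Psi_h(x)-x|\le C\sqrt\ell\,\sigma h$. On a ball $B(x,c_1\sigma/\sqrt\ell)$ we have
$$|S-\mathrm{id}|\le C\rho(h)\sigma/\sqrt\ell,\qquad\|\nabla S-I\|\le C\rho(h),\qquad|\nabla\log p_\lambda|\le C\sqrt\ell/\sigma .$$
Moreover, during $[\lambda,\lambda+h]$ we have $\|\nabla A\|\le C\ell^{3/2}/\sigma$ within distance $c_1\sigma/\sqrt\ell$ of the exact trajectory from $x$.

*Proof.* Use the variables $y=\sqrt\ell\,\xi$ and $t=\ell\tau$. The function $F=\epsilon/\sqrt\ell$ is holomorphic and bounded by $C$ on $|y|,|t|<c_0$. By Cauchy's estimates, its first two $y$-derivatives have bounded operator norms on $|y|\le c_0/2$. The ODE becomes $dy/dt=-e^{-t/\ell}F$, and the solver coefficients become $\ell a_{jl}(h)=O(\ell h)$. With $c_1=c_0/8$, this gives the bounds on $\Psi_h$, $\nabla\log p_\lambda$ and $\nabla A$.

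Suppose first that $\epsilon_\theta=\epsilon$. For complex $|y|<c_0/4$ and complex $t=\ell h$ in a small fixed disc, all stages and the exact step back stay in $|y|<c_0/2$. So $S-\mathrm{id}$ is holomorphic and bounded there. It vanishes to order $k+1$ at $t=0$: for real $y$ by the classical order, and then for complex $y$ by the identity theorem. The Schwarz lemma bounds it by $C|t|^{k+1}$. Cauchy's estimate gives the same bound for its derivative on $|y|\le c_0/8$.

In general, $\epsilon_\theta/\sqrt\ell$ is within $\zeta/\sqrt\ell$ of $F$ in the $C^1$ norm in $y$. By induction over the stages, the step changes by at most $C\ell h\cdot\zeta/\sqrt\ell$ in $C^1$. The exact step back has bounded first and second derivatives, so the same holds for $S$. Returning to the original variables finishes the proof. ∎

### A.2 The Iterates Remain Typical

Let $G_i$ be the set of good points at time $\lambda_i$. Let $S_i$ be the map $S$ for the step leaving $\lambda_i$, and let $\rho_i=\rho(h_{i+1})$. Then $\sum_i\rho_i\le\sqrt\ell\Delta\le c/D$, so Lemma A.2 applies to every step.

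The map $S_i$ is injective on $G_i$. Indeed, if $S_ix=S_ix'$ with $x,x'\in G_i$, then $|x-x'|\le2C\rho_i\sigma_i/\sqrt\ell$. So $x'$ lies in the ball around $x$ on which $\|\nabla S_i-I\|\le1/2$, and this forces $x=x'$.

On $G_i$, Lemma A.2 also gives $\det\nabla S_i\ge e^{-CD\rho_i}$ and $p_{\lambda_i}(S_ix)\ge e^{-C\rho_i}p_{\lambda_i}(x)$. Changing variables, and using $\Psi_{h_{i+1}}=\Phi_{\lambda_i,\lambda_{i+1}}\circ S_i$, we obtain
$$(\Psi_{h_{i+1}})_\#\big(p_{\lambda_i}1_{G_i}\big)\le e^{CD\rho_i}\,p_{\lambda_{i+1}} .$$
By induction, the law of $\tilde x_i$ restricted to the event $\{\tilde x_j\in G_j\text{ for all }j<i\}$ is at most $2p_{\lambda_i}$, provided $c$ is small. By (A.1), all of $\tilde x_0,\dots,\tilde x_{M-1}$ are good with probability at least $1-\delta$.

### A.3 Summing the Errors

Work on this event and put $z_i=\Phi_{\lambda_i,0}(\tilde x_i)$. Then $z_0=x(0)$ and $z_{i+1}=\Phi_{\lambda_i,0}(S_i\tilde x_i)$. By (3.1) and Lemma A.2, $|z_{i+1}-z_i|\le C\rho_i/\sqrt\ell$. Summing gives $|z_i-x(0)|\le C\Delta$. Finally,
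$$|\tilde x_M-\tilde x_i|\le C\sqrt\ell\sum_{j\ge i}\sigma_jh_{j+1}\le C\sqrt\ell\,\sigma_i.\qquad∎$$

## Appendix B. Proofs of Proposition 3.2 and Theorem 3.3

A *posterior statistic* is a fixed polynomial, possibly tensor-valued, in the posterior moments of $Z$. Examples are $\epsilon$ and $A$. For a polynomial $F(Z)$,
$$\sigma\nabla\langle F\rangle=\langle\nabla F\rangle-\operatorname{Cov}(F,Z),\qquad\partial_\lambda\langle F\rangle=\langle Z\cdot\nabla F\rangle-\operatorname{Cov}(F,|Z|^2),$$
where the covariances are posterior covariances. So this class is closed under $\sigma\nabla$ and $\partial_\lambda$. Unconditionally, $Z$ is standard Gaussian. Hence every moment of a posterior statistic under $p_\lambda$ is bounded independently of $q$ and $\lambda$.

### B.1 Proof of Proposition 3.2

Put $u=\log p_\lambda$, $a=\operatorname{tr}A=D+\sigma^2\operatorname{tr}\nabla^2u$ and $Y=\operatorname{tr}(A^2-A)$. Let $\mathcal Lf=p_\lambda^{-1}\operatorname{div}(p_\lambda\nabla f)$. The heat equation reads $\partial_\lambda u=-\sigma^2(\operatorname{tr}\nabla^2u+|\nabla u|^2)$, and the derivative along trajectories is $\frac d{d\lambda}=\partial_\lambda+\sigma^2\nabla u\cdot\nabla$. Therefore
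$$\frac d{d\lambda}\operatorname{tr}\nabla^2u=-\sigma^2\mathcal L(\operatorname{tr}\nabla^2u)-2\sigma^2\|\nabla^2u\|_F^2 .$$
Substituting $\sigma^2\nabla^2u=A-I$ gives
$$2Y=-\frac{da}{d\lambda}-\sigma^2\mathcal La.\tag{B.1}$$

Write $Y_\mu$ and $a_\mu$ for the values along the trajectory. Fix $\mu$. For $\lambda\ge\mu$, let $f_\lambda=Y(\Phi_{\lambda,\mu}(\cdot),\mu)$, so that $f_\lambda(x(\lambda))=Y_\mu$. Put $w_\lambda=\sigma\nabla f_\lambda(x(\lambda))$. Since $f_\lambda$ is transported by a field with symmetric Jacobian $A-I$, we have $dw/d\lambda=-Aw$. Hence
$$|w_\lambda|\le|w_\mu|,\qquad\int_\mu^\infty w^\top Aw\,d\lambda\le\tfrac12|w_\mu|^2,$$
and $w_\mu=\sigma\nabla Y$ is a posterior statistic.

By these bounds, the field $f_\lambda p_\lambda\nabla a$ and its divergence are integrable. Integration by parts gives
$$-\mathbb E\big[Y_\mu\,\sigma^2\mathcal La(x(\lambda),\lambda)\big]=\mathbb E[w_\lambda\cdot\sigma\nabla a].$$
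Now $\sigma\nabla a=-\langle(Z-\epsilon)|Z-\epsilon|^2\rangle$, so
$$|w\cdot\sigma\nabla a|\le(w^\top Aw)^{1/2}\langle|Z-\epsilon|^4\rangle^{1/2}.$$
By Cauchy–Schwarz in probability and time, $\int_\mu^L\mathbb E|w\cdot\sigma\nabla a|\,d\lambda\le C_D\sqrt L$. Using (B.1),
$$\mathbb E\Big(\int_0^LY\Big)^2=\int_0^L\Big(\mathbb E[Y_\mu(a_\mu-a_L)]+\int_\mu^L\mathbb E[w\cdot\sigma\nabla a]\,d\lambda\Big)d\mu\le C_DL^{3/2}.\qquad∎$$

### B.2 Growth of Perturbations

**Lemma B.1.** In each case of Theorem 3.3, $\Gamma(\lambda)\le(\chi+o_{\mathbb P}(1))\lambda$ as $\lambda\to\infty$. In case (c) this is uniform in $q$.

*Proof of (c).* We have $\|A\|\le\frac12+\|A-\frac12I\|_F$ and $\|A-\frac12I\|_F^2=Y+D/4$. Hence
$$\frac{\Gamma(\lambda)}\lambda\le\frac12+\Big(\frac D4+\frac1\lambda\int_0^\lambda Y\Big)^{1/2}.$$
Now apply Proposition 3.2.

*Proof of (b).* The continuity equation gives $\frac d{d\lambda}\log p_\lambda(x(\lambda))=D-a$. Since $\kappa_\lambda=(2\pi)^{D/2}\sigma^Dp_\lambda$ and $\kappa_0\le1$, it follows that
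$$\int_0^\lambda a\le-\log\kappa_\lambda(x(\lambda)).$$
The right side has the law of $-\log\kappa_\lambda(X+\sigma Z)$, which is at most
$$-\log q(B(X,\sigma))+\tfrac12(|Z|+1)^2\le(d+o_{\mathbb P}(1))\lambda .$$
Finally, $\Gamma(\lambda)^2\le\lambda\int_0^\lambda\operatorname{tr}A^2=\lambda\int_0^\lambda(a+Y)$, and Proposition 3.2 applies.

*Proof of (a).* We use the existence of approximate tangent spaces [18, Theorem 2.83]. For $q^{(j)}$-almost every $X$, the measures $\sigma^{-j}q^{(j)}(X+\sigma\,\cdot)$ converge vaguely, as $\sigma\to0$, to a positive finite multiple of $\mathcal H^j$ on a $j$-dimensional subspace. Let $\Pi$ be the orthogonal projection onto that subspace.

The $q^{(j)}$ are mutually singular. By Besicovitch differentiation [18, Theorem 2.22], $(q-q^{(j)})(B(X,r))/q^{(j)}(B(X,r))\to0$ for $q^{(j)}$-almost every $X$. So the vague convergence also holds with $q$ in place of $q^{(j)}$. In particular, $q(B(X,r))\le C_Xr^j$ for all $r$.

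At the observation $X+\sigma Z$, the posterior in the coordinates $X+\sigma v$ is proportional to $e^{-|Z-v|^2/2}\sigma^{-j}q(X+\sigma\,dv)$. The growth bound controls its tails, so it converges with all moments to $\mathcal N(\Pi Z,\Pi)$. Thus $A(X+\sigma Z,\lambda)\to\Pi$ almost surely.

Since $A$ is bounded in $L^2$, we get $\mathbb E(\|A(x(\lambda),\lambda)\|-1)_+\to0$. Averaging over time gives $\mathbb E(\Gamma(\lambda)-\lambda)_+=o(\lambda)$. ∎

### B.3 Proof of Theorem 3.3

We may assume $\eta<k/\chi$. Take $\delta=1/M$. Then $\ell=O(\log M)$, $L\le Mh_{\max}\le M^{o(1)}$ and $\Delta\le M^{-k+o(1)}$, so Theorem 3.1 applies for large $M$.

Put $\lambda_*=(k/\chi-\eta/2)\log M$, and let $i$ be the last index with $\lambda_i\le\lambda_*$. Then $\sigma_i\le e^{1-\lambda_*}+e^{-L}$. With probability tending to one, the following all hold:

- the conclusion of Theorem 3.1;
- the exact trajectory is good at all grid times, by (A.1);
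- $\Gamma(\lambda_*)\le(k-\chi\eta/4)\log M$, by Lemma B.1.

On this event let $r(\lambda)=e^\lambda|\Phi_{0,\lambda}(z_i)-x(\lambda)|$. As long as $r\le c_1/\sqrt\ell$, Lemma A.2 gives
$$r'\le\big(\|A(x(\lambda),\lambda)\|+C\ell^{3/2}r\big)\,r .$$
We have $r(0)e^{\Gamma(\lambda_i)}\le M^{-\chi\eta/4+o(1)}$, while $\ell^{3/2}\lambda_i$ is polylogarithmic in $M$. A continuity argument therefore gives $r\le2r(0)e^{\Gamma}\le c_1/\sqrt\ell$ throughout $[0,\lambda_i]$. In particular $|\tilde x_i-x(\lambda_i)|\le\sigma_i$, and so
$$|\tilde x_M-x(\infty)|\le C\sqrt\ell\,\sigma_i+\sigma_i+|x(\lambda_i)-x(\infty)|.$$
By (2.2) and Markov's inequality, this is at most $M^{\eta/4}\sigma_i$ with probability tending to one. Only Lemma B.1 depends on $q$, so case (c) is uniform. ∎

## Appendix C. Proof of Theorem 3.4

It suffices to treat $D=2$. For larger $D$, take the product with a point mass, since the flow and the solver split over the factors. In this appendix trajectories are indexed by $\sigma\in(0,1]$.

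### C.1 Construction

Let
$$g(y)=\tfrac12\log(1+y/2+y^2/4)=y/4+y^2/16+O(y^3).$$
If $u,v$ are unit vectors at angle $60^\circ$, then $g(y)=\log|(I+y\,uu^\top)v|$. Fix $\alpha_0\in(0,1/4]$ so small that
$$\frac1{2\pi}\int_0^{2\pi}g(\alpha\cos\phi)\,d\phi\ge\frac{\alpha^2}{64}\qquad(0\le\alpha\le\alpha_0).\tag{C.1}$$
Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and compact support in the open unit square. Let $q_0=\mathcal N(0,s^2I)$, where $s\ge10$ is fixed in C.3 and depends only on $k$.

There are two large parameters: $K$ is chosen first and $\Lambda$ second. Until they are fixed, constants are independent of $K$, $\Lambda$ and the scale index $n$. The notation $o(1)$ refers to $\Lambda\to\infty$ with $K$ fixed, uniformly in $n$.

Put $\omega_n=\Lambda^n$ and $b=\Lambda^{1/4}$. For $n\ge1$, let $\mathcal Q_n$ consist of the squares of the grid of side $b/\omega_n$ that lie in $\{1\le|x|\le5\}$. Let $\psi_Q$ be $\psi$ rescaled to the square $Q$. Given unit vectors $u_Q$, define
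$$T_n(x)=x+\frac{\alpha_0}{\omega_n}\sum_{Q\in\mathcal Q_n}\psi_Q(x)\sin(\omega_nu_Q\cdot x)\,u_Q,\qquad q_n=(T_n)_\#q_{n-1}.$$
The compositions converge uniformly, which defines $q=q_\infty$. For $j<m\le\infty$, the measure $q_m$ is obtained from $q_j$ by moving each point by at most $1/\omega_{j+1}$. The vectors $u_Q$ are chosen in C.4. The estimates before that hold for every choice.

For large $\Lambda$ we have $\|\nabla T_n-I\|\le1/2$ and $\|\nabla^2T_n\|\le C\omega_n$. Let $B_n$ be the Lipschitz constant of $\log(q_n/q_0)$. The change of variables formula gives $B_n\le2(B_{n-1}+C\omega_n)$, and hence $B_n\le C\omega_n$.

### C.2 Posterior Estimates

For a posterior statistic $P$, let $P^m$ be its value under the prior $q_m$. Let $P^\flat$ be its value when the posterior of $Z$ is standard Gaussian.

**Lemma C.1.** For $|x|\le8$, $\sigma\le1$ and $0\le j<m\le\infty$,
$$|P^j|+|P^m|\le C,\qquad|P^j-P^\flat|\le C\sigma\omega_j,\qquad|P^m-P^j|\le\frac C{\sigma\omega_{j+1}} .$$
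If $\sigma\omega_j\le1\le\sigma\omega_{j+1}$, the noisy density of $q$ satisfies $|\log(p_\lambda/q_j)(x)|\le C\big(\sigma\omega_j+1/(\sigma\omega_{j+1})\big)$.

*Proof.* Under $q_j$, the posterior density of $Z$ is proportional to $e^{-|z|^2/2}q_j(x-\sigma z)/q_j(x)$. The logarithm of the last ratio is $-\sigma^2|z|^2/2s^2+O(\sigma\omega_j|z|)$. If $\sigma\omega_j\le1$, it follows that $\langle e^{r|Z|}\rangle\le C_r$ for every $r$. It also follows that the moments and the logarithm of the normalizing constant are within $O(\sigma\omega_j)$ of their Gaussian values.

Next, take any prior with these exponential moment bounds, and move each point by at most $\theta\sigma$, where $\theta\le1$. For a polynomial $F$, the integrand $F(z)e^{-|z|^2/2}$ changes by at most $C\theta e^{C|z|}e^{-|z|^2/2}$. The normalizing constant is multiplied by at least $\langle e^{-|Z|-1/2}\rangle\ge c$. So the moments and the logarithm of the normalizing constant change by $O(\theta)$, and the exponential moments stay bounded.

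Apply this with the $j$ for which $\sigma\omega_j\le1\le\sigma\omega_{j+1}$. We obtain the density estimate and bounded exponential moments for all the priors, hence the first bound. A second application, with general $j$, gives the third bound when $\sigma\omega_{j+1}\ge1$. In the remaining ranges, the second and third bounds follow from the first. ∎

We have $A^\flat=I$ and $(\sigma\nabla A)^\flat=0$. On $|x|\le8$, it follows that
$$\|\nabla A^j\|\le C\min(\omega_j,1/\sigma)\le C(\omega_j/\sigma)^{1/2}.\tag{C.2}$$
It also follows that, for every $m$,
$$\|A^m-I\|\le\beta(\sigma):=C\Big(\sigma\omega_j+\frac1{\sigma\omega_{j+1}}\Big)\qquad\text{when }\frac1{\omega_{j+1}}\le\sigma\le\frac1{\omega_j}.$$
The integral of $\beta\,d\lambda$ over each of these ranges is at most $C$. Put $\eta=1/100$. For large $\Lambda$,
$$\exp\int_\sigma^{\sigma'}\beta(r)\,\frac{dr}r\le C(\sigma'/\sigma)^\eta\qquad(\sigma\le\sigma'\le1).\tag{C.3}$$
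This bounds both the expansion and the contraction of all these flows.

Put $\sigma_*=\Lambda^{-1/2}$. The vector field of $q_m$ is within $C/\Lambda$ of the linear field of $q_0$. So above level $\sigma_*$, trajectories are within $C\log\Lambda/\Lambda$ of Gaussian ones. Below $\sigma_*$ they move by at most $C\sigma_*$. Gaussian trajectories are radial and change $|x|$ by less than one percent. Hence every trajectory that meets $\{1\le|x|\le5\}$ stays in $\{1/2\le|x|\le6\}$. We consider only such trajectories.

### C.3 The Leading Error Term

By Taylor's theorem and Lemma C.1,
$$\Psi_h(x)-\Phi_{\lambda,\lambda+h}(x)=\sigma\big(\tau(x,\lambda)h^{k+1}+O(h^{k+2})\big),$$
where $\tau$ is a posterior statistic. Along a trajectory, define $E$ by
$$\frac{dE}{d\lambda}=(A-I)E+\sigma\tau,\qquad E=0\ \text{ at }\sigma=1 .$$

For $q_0$ the vector field is $-vx/(1+v)$, where $v=\sigma^2/s^2$. The exact step and the numerical step each multiply $x$ by an analytic function of $(v,h)$. To first order in $v$, these functions are $1-ve^{-h}\sinh h$ and $1-ve^{-h}N_k(h)$, where
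$$N_1=e^h-1,\qquad N_2=2\sinh(h/2),\qquad N_3=e^h-1+\tfrac32\varphi(h)(e^{-2h/3}-1).$$
Expanding gives $N_k-\sinh h=d_kh^{k+1}+O(h^{k+2})$, with $(d_1,d_2,d_3)=(\frac12,-\frac18,\frac1{54})$. So for $q_0$,
$$\lim_{\sigma\to0}E(\sigma)=-\Big(\frac{d_k}{2s^2}+O(s^{-4})\Big)\,x\big|_{\sigma=1}.$$
Fix $s\ge10$ so that this coefficient is nonzero.

Now take any $q_m$. On $[\sigma_*,1]$, the coefficients $A$ and $\sigma\tau$ differ from the Gaussian ones by $o(1)$ in $L^1(d\lambda)$. Hence $|E|\le C$ there, and $|E(\sigma_*)|\ge c$.

For $\sigma\le\sigma_*$, Duhamel's formula and (C.3) give $E(\sigma)=J\,(E(\sigma_*)+O(\sigma_*))$, where $J$ is the Jacobian of the flow from $\sigma_*$ to $\sigma$. This proves the first of the following bounds, and the other two follow in turn. For $\sigma\le\sigma_*$ and $\sigma\le\sigma'\le1$,
$$|E(\sigma)|\ge c\sigma^\eta,\qquad\Big|\frac{d\log|E|}{d\lambda}\Big|\le\beta+C\sigma^{1-\eta},\qquad|E(\sigma')|\le C(\sigma'/\sigma)^\eta|E(\sigma)|.\tag{C.4}$$

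### C.4 Choice of the Directions

Put $t_n=K/\omega_n$, which is at most $\sigma_*$ for large $\Lambda$. Suppose that $q_{n-1}$ has been constructed. For $Q\in\mathcal Q_n$, let $E_Q$ be the value of $E(t_n)$ for the prior $q_{n-1}$, on the trajectory that is at the center of $Q$ at level $t_n$. By (C.4), $E_Q\ne0$. Choose $u_Q$ at angle $60^\circ$ to $E_Q$. This completes the definition of $q$.

**Lemma C.2.** If a trajectory for $q$ lies in $Q\in\mathcal Q_n$ at level $t_n$, then
$$|E(t_n)-E_Q|\le(C/K+o(1))\,|E_Q| .$$

*Proof.* Compare the two trajectories at the levels $\sigma=Rt_n$, where $1\le R\le1/t_n$. Primes denote quantities for the central trajectory of $q_{n-1}$.

At $R=1$ the distance between the trajectories is at most $b/\omega_n$, and their vector fields differ by at most $C/\omega_n$. By (C.3), their distance is at most $CbR^\eta/\omega_n$. Lemma C.1 and (C.2) then give
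$$\|A-A'\|\le\frac C{KR}+C\Lambda^{-1/4}R^{\eta-1/2},\qquad\sigma|\tau-\tau'|\le\frac{CbR^\eta}{\omega_n}.$$
By (C.4), $|E'|\le CR^\eta|E_Q|$. Duhamel's formula yields
$$
\begin{aligned}
|E(t_n)-E_Q|&\le C\int_1^{1/t_n}R^\eta\big(\|A-A'\|\,|E'|+\sigma|\tau-\tau'|\big)\frac{dR}R\\
&\le C\big(K^{-1}+\Lambda^{-1/4}\big)|E_Q|+Cb\,\omega_n^{2\eta-1}.
\end{aligned}
$$
The last term is $o(1)|E_Q|$, because $|E_Q|\ge c\,\omega_n^{-\eta}$. ∎

### C.5 Growth of the Leading Term

Let $\mathcal T$ be the event that the seed has norm in $[2,3]$. It has probability at least $c$.

**Lemma C.3.** For suitable $K$ and $\Lambda$, there are $\gamma,c>0$ such that $\mathbb P\big(\mathcal T,\ |E(\sigma)|\ge\sigma^{-\gamma}\big)\ge c$ for all small $\sigma$.

*Proof.* Put $G_n=\log(|E(t_{n+1})|/|E(t_n)|)$. By (C.4), $|G_n|\le C$. Below, $\approx$ denotes an error that can be made arbitrarily small, uniformly in $n$ and in the trajectory, by taking first $K$ and then $\Lambda$ large.

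Suppose that the trajectory is at $x\in Q\in\mathcal Q_n$ at level $t_n$. Write $u=u_Q$ and $\alpha=\alpha_0\psi_Q(x)$.

*The Jacobian across one scale.* Multiply lengths by $\omega_n$, and consider rescaled noise levels $\varsigma\in[1/K,K]$. In this range the trajectory moves by at most $CK$. At bounded distance from its starting point, $T_n$ is within $o(1)$ of the map $y\mapsto y+\alpha\sin(u\cdot y)u$. The later maps move points by $O(1/\Lambda)$. The density $q_{n-1}$ is constant there up to a factor $1+o(1)$, and at distance $r$ it grows by a factor of at most $e^{Cr/\Lambda}$.

By dominated convergence, $\epsilon$ and $A$ are uniformly within $o(1)$ of those for the image of Lebesgue measure under $y\mapsto y+\alpha\sin(u\cdot y)u$. By continuous dependence, so is the Jacobian of the flow from $\varsigma=K$ to $\varsigma=1/K$.

The limiting flow acts only on $\phi=u\cdot y$. The density $\varrho_\varsigma$ of this coordinate is even and $2\pi$-periodic, so the flow conserves $F_\varsigma(\phi)=\int_0^\phi\varrho_\varsigma$. The flow is therefore $F_{1/K}^{-1}\circ F_K$. As $K\to\infty$, this converges in $C^1$, uniformly in $\alpha$, to $F_0^{-1}(\phi)=\phi+\alpha\sin\phi$.

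On the remaining range $[t_{n+1},1/(K\omega_n)]$ we have $\int\beta\,d\lambda\le C/K$. The Jacobian from $t_n$ to $t_{n+1}$ is thus $\approx I+\alpha\cos(\omega_nu\cdot x)\,uu^\top$. The forcing contributes $O(t_n)=o(1)|E(t_n)|$ to $E(t_{n+1})$. By Lemma C.2,
$$G_n\approx g\big(\alpha_0\psi_Q(x)\cos(\omega_nu_Q\cdot x)\big).$$

*Averaging.* By Lemma C.1 and the bound on $B_{n-1}$, the density of $x$ is constant on $Q$ up to a factor $1+O(1/K)+o(1)$. As $b\to\infty$, the phase equidistributes, uniformly in $u_Q$. By (C.1), the conditional mean of $G_n$ on each square is therefore at least $\gamma_0:=\alpha_0^2\int\psi^2/64$, up to an arbitrarily small error.

Trajectories are within $o(1)$ of Gaussian ones, and the squares have diameter $o(1)$. So $\mathcal T$ agrees with an event of the form $\{x\text{ lies in a given union of squares of }\mathcal Q_n\}$, unless the norm of the seed is within $o(1)$ of $2$ or $3$. This exception has probability $o(1)$. We can therefore fix $K$ and $\Lambda$ so that
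$$\mathbb E[G_n\mid\mathcal T]\ge\gamma_0/2\qquad\text{for every }n\ge1 .$$

Since $\sum_{j\le n}G_j\le Cn$, it follows that $\mathbb P\big(\mathcal T,\ \sum_{j\le n}G_j\ge\gamma_0n/4\big)\ge c$. Using (C.4) between consecutive levels $t_n$ proves the lemma with $\gamma=\gamma_0/(8\log\Lambda)$. ∎

### C.6 From the Leading Term to the Global Error

From now on, constants may depend on $q$. Let $\bar\sigma$ be the first grid level that is at most $h^{k/(1+\gamma)}$. By Lemma C.3, with probability at least $c$, the event $\mathcal T$ holds and $h^k|E(\bar\sigma)|\ge\bar\sigma$. Work on this event.

For small $h$ the iterates stay in $|x|\le7$. Indeed, their error is $O(h^k)$ down to level $\sigma_*$, and they move by at most $C\sigma_*$ afterwards.

Let $e_i$ be the global error at level $\sigma_i$. Put $E_i=E(\sigma_i)$ and $f_i=e_i-h^kE_i$. Let $J_i$ be the Jacobian of the exact step along the exact trajectory. Taylor expansion and Lemma C.1 give
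$$f_{i+1}=J_if_i+O\big(h|e_i|^2/\sigma_i+\sigma_ih^{k+2}\big),\qquad f_0=0 .\tag{C.5}$$
Here the cross term $O(h^{k+1}|e_i|)$ has been absorbed by the inequality of arithmetic and geometric means.

Fix a small $c_2\in(0,1)$, and let $j$ be the first index with $h^k|E_j|\ge c_2\sigma_j$. For small $h$ we have $h^k\le\bar\sigma\le\sigma_j\le\sigma_*$ and $h^k|E_j|\le2c_2\sigma_j$.

We claim that $|f_i|\le c_2\sigma_j/2$ for all $i\le j$. Suppose that this holds for all $i<i'$, where $i'\le j$. Then (C.4) gives $|e_i|\le Cc_2\sigma_j(\sigma_i/\sigma_j)^\eta$ for those $i$. By (C.3) and (C.5),
$$
\begin{aligned}
|f_{i'}|&\le C\sum_{i<i'}h\Big(\frac{\sigma_i}{\sigma_j}\Big)^{\eta}\Big[c_2^2\sigma_j\Big(\frac{\sigma_i}{\sigma_j}\Big)^{2\eta-1}+\sigma_ih^{k+1}\Big]\\
&\le C\big(c_2^2+h^{1-k\eta}\big)\sigma_j .
\end{aligned}
$$
This proves the claim when $c_2$, and then $h$, is small. Hence $|e_j|\ge c_2\sigma_j/2$.

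It remains to show that this error persists. Fix a small $\theta>0$, and consider the first grid level that is at most $\theta\sigma_j$. It exists for small $h$, because $e^{-Mh}\le h^k=o(\bar\sigma)$. By (C.3), the error at that level is at least
$$c\,\theta^\eta c_2\sigma_j-C\theta^{-\eta}h^k\sigma_j .$$
Afterwards, the numerical and exact trajectories each move by at most $C\theta\sigma_j$, since $|\epsilon|\le C$. Choosing $\theta$, and then $h$, small gives
$$|\tilde x_M-x(\infty)|\ge c\,\sigma_j\ge c\,\bar\sigma\ge c'h^{k/(1+\gamma)}.\qquad∎$$
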